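\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\HS}[1]{\left\lVert #1\right\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

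\begin{document}

\title{Two replicas suffice for Gaussian projections\\ under thin-shell and overlap concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Wee and Tatikonda on Gaussian projections of a random vector whose normalized squared norm and overlap concentrate in $L_2$ at values $\rho>q\geq 0$. All of the moment bounds, for bounded Lipschitz test functions, follow from a comparison of three $2\times 2$ covariance matrices. The dependence on the projection dimension improves from $k$ to $\sqrt{k}$. One correction to the statement is needed. When $q>0$, the Gaussian center in the second part of the theorem must be coupled to the projection matrix, and the version with an independent center is shown to be false.
\end{abstract}

\section{Introduction}

The approximate normality of typical projections of a high-dimensional distribution is a recurring theme in probability and statistics. It appears in projection pursuit \cite{DF84}, \cite{DZ13}, in information theory \cite{Ree17}, in convex geometry \cite{Kla26}, and in limit theorems for the cavity fields of spin glasses \cite{Cha10}, \cite{Che13}, \cite[Section 1.7]{Tal10}.

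Consider a random vector $\bx$ in $\RR^N$ with mean $\av{\bx}$ and independent copies $\bx^1,\bx^2$, and suppose that
\[
\frac1N\norm{\bx}^2\simeq\rho,\qquad \frac1N\,\bx^1\cdot\bx^2\simeq q,\qquad 0\leq q<\rho .
\]
These are the \emph{thin-shell} and \emph{overlap concentration} hypotheses. Let $\Theta$ be an independent $N\times k$ matrix with iid $\cN(0,1/N)$ entries. The main theorem of Wee and Tatikonda \cite[Theorem 1.1]{WT23} says that, given $\Theta$, the law of $\Theta^\top\bx$ is close to a Gaussian with covariance $(\rho-q)I_k$ and a random center. In its first part the center is $\Theta^\top\av{\bx}$. In its second part the center is $\sqrt q\,\bz$, with $\bz$ standard Gaussian. Their argument bounds the $2p$-th moment of the error by applying Stein's method to $2p$ replicas.

We give a self-contained proof of about one page. It rests on the following observation:
\begin{quote}
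\emph{The mean square error is a combination, with weights $1,-2,1$, of the values of one function at three $2\times2$ covariance matrices, and all three matrices are close to the same positive definite matrix.}
\end{quote}

The first part of the theorem is obtained as stated in \cite{WT23}, and so is the second part when $q=0$. For $q>0$ the second part is stated there with $\bz$ independent of $\Theta$. That statement is false (Example \ref{ex:counter}). We prove it, with the rate claimed in \cite{WT23}, for an explicit standard Gaussian $\bz$ that is a function of $\Theta$.

\paragraph{Organization.} Section \ref{sec:results} contains the statements, Section \ref{sec:outline} the idea of the proof, and Section \ref{sec:background} a discussion of earlier work. The proofs are in Section \ref{sec:proof}. Section \ref{sec:examples} gives the counterexample and an application.

\subsection{Main results}\label{sec:results}

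Let $1\leq k<N$, and let $\bx$ and $\Theta$ be as above. Brackets $\av{\cdot}$ denote the average over $\bx$ and its independent copies (replicas), and $\Eb_Y$ denotes the average over $Y$ alone. Put $R_{\ell,\ell'}:=\bx^\ell\cdot\bx^{\ell'}/N$. We assume that, for constants $0\leq q<\rho$ and finite $c_1,c_2$,
\begin{equation}\label{eq:hyp}
\av{(R_{1,1}-\rho)^2}\leq c_1,\qquad \av{(R_{1,2}-q)^2}\leq c_2 .
\end{equation}
Write $\sigma:=\sqrt{\rho-q}$ and $c:=\max(c_1,c_2)$. Let $\cG$ be the class of $L$-Lipschitz functions $g:\RR^k\to\RR$ with $|g|\leq M$. The error of the Gaussian approximation centered at $\by\in\RR^k$ is
\[
\Delta_g(\by):=\av{g(\Theta^\top\bx)}-\Eb_{\bxi}\,g(\by+\sigma\bxi),
\]
where $\bxi$ is an independent standard Gaussian vector in $\RR^k$. Finally, let $\be$ be a unit vector with $\av{\bx}=\norm{\av{\bx}}\be$, and set
\[
\bz_\Theta:=\sqrt N\,\Theta^\top\be\;\sim\;\cN(0,I_k).
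\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and let $p\geq1$ be an integer.
\begin{enumerate}
\item For the center $\Theta^\top\av{\bx}$,
\begin{equation}\label{eq:main1}
\sup_{g\in\cG}\Eb_\Theta\left[\Delta_g(\Theta^\top\av{\bx})^{2p}\right]\leq \frac{4^{p+1}}{\sigma}\,LM^{2p-1}\sqrt{kc}.
\end{equation}
\item For the center $\sqrt q\,\bz_\Theta$, with $\kappa:=q^{-1/2}$ if $q>0$ and $\kappa:=0$ if $q=0$,
\begin{equation}\label{eq:main2}
\sup_{g\in\cG}\Eb_\Theta\left[\Delta_g(\sqrt q\,\bz_\Theta)^{2p}\right]\leq 4^{p}\left(\frac4\sigma+\kappa\right)LM^{2p-1}\sqrt{kc}.
\end{equation}
\end{enumerate}
\end{theorem}

The rates in \cite{WT23} are expressed through the functions
\[
d_1(y):=\sqrt{3N^2y+4N\rho\sqrt y+2N\rho^2},\qquad d_2(y):=\sqrt{3N^2y+4Nq\sqrt y+2Nq^2}.
\]
They follow by weakening the bounds above.

\begin{corollary}\label{cor:WT}
Assume \eqref{eq:hyp}, and let $p\geq 1$ be an integer. There are $K_1,K_2$ depending only on $p,\rho,q$ such that
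\begin{align}
\sup_{g\in\cG}\Eb_\Theta\left[\Delta_g(\Theta^\top\av{\bx})^{2p}\right]&\leq\frac{K_1kLM^{2p-1}}{N-1}\left(d_1(c_1)+d_2(c_2)\mathbf 1_{q>0}+Nc_2^{1/4}\mathbf 1_{q=0}\right),\label{eq:WT1}\\
\sup_{g\in\cG}\Eb_\Theta\left[\Delta_g(\sqrt q\,\bz_\Theta)^{2p}\right]&\leq\frac{K_2kLM^{2p-1}}{N-1}\left(d_1(c_1)+d_2(c_2)\right).\label{eq:WT2}
\end{align}
\end{corollary}

Inequality \eqref{eq:WT1} is part 1 of \cite[Theorem 1.1]{WT23}. Inequality \eqref{eq:WT2} is part 2, with $\bz_\Theta$ in place of an independent $\bz$. For $q=0$ this replacement changes nothing.

\subsection{Outline of proofs}\label{sec:outline}

The right-hand sides above depend on $p$ only through a constant and a power of $M$. Since $|\Delta_g|\leq 2M$, the case $p=1$ therefore implies all the others.

For $p=1$ we expand the square. This produces three terms of the form $\Eb[g(U)g(V)]$, in which each of $U,V$ is either a projected replica or a sample from the approximating Gaussian. With $\bx^1,\bx^2$ held fixed, each pair $(U,V)$ is exactly Gaussian, so each term is a function $\Phi$ of a $2\times2$ covariance matrix. By \eqref{eq:hyp}, all three matrices are close to
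\[
\Sigma:=\begin{bmatrix}\rho&q\\ q&\rho\end{bmatrix}.
\]
It only remains to check that $\Phi$ is Lipschitz at $\Sigma$. For this we realize two Gaussian matrices as linear images of the same standard one.

\subsection{Further background}\label{sec:background}

\paragraph{Relation to other results.}
\begin{itemize}
\item Studying a conditional law through two independent copies is an idea of Hoeffding \cite{Hoe52}. For projections with $q=0$ it is used by Diaconis and Freedman \cite{DF84} and by D\"umbgen and Del Conte-Zerial \cite{DZ13}; see \cite{Ree17} for rates in that case. Klartag \cite{Kla26} also starts by expanding a mean square error, and reaches the optimal rate for one-dimensional marginals of isotropic log-concave measures.

\item For $q>0$ and $k=1$, cavity fields in the Sherrington--Kirkpatrick (SK) model are treated in \cite[Theorem 1.7.11]{Tal10}, \cite{Cha10} and \cite{Che13}, and those of the Ghatak--Sherrington model in \cite{CF26}. The last two papers use Gaussian interpolation. They obtain the faster rate $N^{-p}$, but require smooth test functions and higher moments of the overlap. Our use of Jensen's inequality in \eqref{eq:jensen} is standard in that literature; see for instance \cite[Lemma 2.1]{CF26}.

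\item The closest precedent for our coupling is in Mordecki, Rahman and S\'aenz \cite[Section 3.4]{MRS26}. They couple replicated SK cavity fields to their limit through Cholesky factors of the overlap matrix, in order to study the marginal of one spin. We use symmetric square roots. The perturbation bound \eqref{eq:sqrt} for these is a special case of an inequality of van Hemmen and Ando \cite{HA80}, and we include its one-line proof.
\end{itemize}

\paragraph{Comparison to existing proof techniques.}
The only earlier argument we know for the general theorem is that of \cite{WT23}. Two of our ingredients are already there. The conditional Gaussianity of the projected replicas is noted in \cite[Section 1.2]{WT23}, and $\Theta^\top\av{\bx}$ is compared with $\sqrt q\,\bz$ in law in \cite[Lemma 2.2]{WT23}. The rate, however, is derived from a multivariate normal approximation theorem for infinitesimal exchangeable pairs, together with fourth moments of Haar orthogonal matrices. None of this is needed here.

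The other difference concerns the mixed terms, which involve both a projection and an approximating Gaussian. They are handled in \cite{WT23} by Lemma 2.5 of that paper. According to that lemma, if a replicated vector is close in law to a replicated target, then so is a hybrid of the two. This fails when the coordinates share randomness. For a standard Gaussian $U$, the pairs $(U,U)$ and $(-U,-U)$ have the same law, while the hybrid $(U,-U)$ has a different one. We compute the covariance of the mixed pair directly, so our argument also closes this gap in the proof of part 1.

\subsection{Notation}

Vectors carry the Euclidean norm, and matrices the norm $\HS{A}:=\sqrt{\Tr(AA^\top)}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The positive semidefinite square root of $C\succeq0$ is written $C^{1/2}$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

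Fix $g\in\cG$. For a $2\times2$ matrix $C\succeq0$, define
\[
\Phi(C):=\Eb\left[g(U)g(V)\right],
\]
where $U,V$ are the columns of a $k\times2$ matrix with iid $\cN(0,C)$ rows.

\subsection{Comparison of Gaussian pairs}

\begin{lemma}\label{lem:compare}
For every $2\times 2$ matrix $C\succeq0$,
\[
|\Phi(C)-\Phi(\Sigma)|\leq\frac{2LM\sqrt k}{\sigma}\HS{C-\Sigma}.
\]
\end{lemma}

\begin{proof}
Let $A=C^{1/2}$, $B=\Sigma^{1/2}$ and $H=A-B$. If $G$ is a $k\times2$ matrix of iid standard Gaussians, then $GA$ and $GB$ have iid rows with laws $\cN(0,C)$ and $\cN(0,\Sigma)$ respectively. The map $(u,v)\mapsto g(u)g(v)$ is $2LM$-Lipschitz, and $\Eb\HS{GH}^2=k\HS{H}^2$. Hence
\[
|\Phi(C)-\Phi(\Sigma)|\leq 2LM\,\Eb\HS{GH}\leq2LM\sqrt k\,\HS{H}.
\]
The eigenvalues of $\Sigma$ are $\rho\pm q$, so $B\succeq\sigma I$. Since also $A\succeq0$ and $C-\Sigma=AH+HB$,
\begin{equation}\label{eq:sqrt}
\sigma\HS{H}^2\leq\Tr(HAH)+\Tr(HBH)=\Tr\big(H(C-\Sigma)\big)\leq\HS{H}\HS{C-\Sigma}.
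\end{equation}
Thus $\HS{H}\leq\HS{C-\Sigma}/\sigma$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:WT}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Because $\Delta_g^{2p}\leq(2M)^{2p-2}\Delta_g^2$, it suffices to treat $p=1$.

\emph{Part 1.} Write $\bmm:=\av{\bx}$, $a:=\bx^1\cdot\bmm/N-q$ and $b:=\norm{\bmm}^2/N-q$. Then $a$ is the average of $R_{1,2}-q$ over $\bx^2$, and $b$ is its average over both replicas. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\av{a^2}\leq c,\qquad b^2\leq c.
\end{equation}
For $\ell=1,2$ put $X^\ell:=\Theta^\top\bx^\ell$ and $Y^\ell:=\Theta^\top\bmm+\sigma\bxi^\ell$, where $\bxi^1,\bxi^2$ are independent copies of $\bxi$. Given $\bx^1,\bx^2$, each of the $k\times2$ matrices $(X^1,X^2)$, $(X^1,Y^2)$, $(Y^1,Y^2)$ has iid centered Gaussian rows. Their row covariances are, respectively,
\[
C_1=\Sigma+\begin{bmatrix}R_{1,1}-\rho&R_{1,2}-q\\ R_{1,2}-q&R_{2,2}-\rho\end{bmatrix},\qquad
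C_2=\Sigma+\begin{bmatrix}R_{1,1}-\rho&a\\ a&b\end{bmatrix},\qquad
C_3=\Sigma+\begin{bmatrix}b&b\\ b&b\end{bmatrix}.
\]
By \eqref{eq:hyp} and \eqref{eq:jensen}, every entry of $C_i-\Sigma$ has mean square at most $c$, so $\av{\HS{C_i-\Sigma}}\leq2\sqrt c$. Expanding the square gives
\begin{align*}
\Eb_\Theta\left[\Delta_g(\Theta^\top\bmm)^2\right]
&=\Eb\left[g(X^1)g(X^2)-2g(X^1)g(Y^2)+g(Y^1)g(Y^2)\right]\\
&=\av{\Phi(C_1)-2\Phi(C_2)+\Phi(C_3)}.
\end{align*}
The weights sum to zero, so we may subtract $\Phi(\Sigma)$ from each $\Phi(C_i)$. Lemma \ref{lem:compare} then yields
\begin{equation}\label{eq:second}
\Eb_\Theta\left[\Delta_g(\Theta^\top\bmm)^2\right]\leq(1+2+1)\cdot\frac{2LM\sqrt k}{\sigma}\cdot2\sqrt c=\frac{16}{\sigma}\,LM\sqrt{kc},
\end{equation}
which is \eqref{eq:main1} for $p=1$.

\emph{Part 2.} The proof of \eqref{eq:second} used no property of the fixed vector $\bmm$ other than \eqref{eq:jensen}. If $q=0$, the zero vector also satisfies \eqref{eq:jensen}. So \eqref{eq:second} holds for $\Delta_g(0)$, which is the claim in this case.

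If $q>0$, then $\Theta^\top\bmm=\sqrt{q+b}\,\bz_\Theta$ and $|\sqrt{q+b}-\sqrt q|\leq|b|/\sqrt q$. The function $\by\mapsto\Delta_g(\by)$ is $L$-Lipschitz and bounded by $2M$, so its square is $4LM$-Lipschitz. Therefore
\[
\Delta_g(\sqrt q\,\bz_\Theta)^2\leq\Delta_g(\Theta^\top\bmm)^2+4LM\,\frac{|b|}{\sqrt q}\,\norm{\bz_\Theta}.
\]
Taking expectations and using \eqref{eq:second}, $|b|\leq\sqrt c$ and $\Eb_\Theta\norm{\bz_\Theta}\leq\sqrt k$, we get \eqref{eq:main2} for $p=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:WT}]
We have $\sqrt{kc}\leq k(\sqrt{c_1}+\sqrt{c_2})$ and $\sqrt{c_i}\leq d_i(c_i)/(N-1)$. This gives \eqref{eq:WT2}, and also \eqref{eq:WT1} when $q>0$.

For \eqref{eq:WT1} with $q=0$ and $c_2\leq1$, use $\sqrt{c_2}\leq c_2^{1/4}$. If $q=0$ and $c_2>1$, note that
\[
\av{R_{1,2}^2}\leq\av{R_{1,1}R_{2,2}}\leq\av{R_{1,1}^2}\leq(\sqrt{c_1}+\rho)^2 .
\]
So Theorem \ref{thm:main} applies with $(\sqrt{c_1}+\rho)^2$ in place of $c_2$. The factor $\sqrt c$ then becomes $\sqrt{c_1}+\rho\leq\sqrt{c_1}+\rho\,c_2^{1/4}$, and \eqref{eq:WT1} follows.
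\end{proof}

\begin{remark}[Disorder]
Suppose that the measure $\av{\cdot}$ is itself random and independent of $\Theta$, and that \eqref{eq:hyp} holds after taking the average $\Eb_{\mathrm d}$ over this disorder. Then \eqref{eq:jensen} and the bound on $\av{\HS{C_i-\Sigma}}$ hold under $\Eb_{\mathrm d}$, and $\bz_\Theta$ is standard Gaussian for each value of the disorder. The same proofs thus give \eqref{eq:main1}--\eqref{eq:WT2} with $\Eb_{\mathrm d}\Eb_\Theta$ in place of $\Eb_\Theta$. This recovers \cite[Corollary 1.4]{WT23}, with the same correction to its second part.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[An independent center fails for $q>0$]\label{ex:counter}
Let $0<q<\rho$, and let $\bz\sim\cN(0,I_k)$ be independent of $\Theta$. Take $g(\by)=\sin y_1$, so that $L=M=1$. Then
\[
\Eb_{\bxi}\,g(\sqrt q\,\bz+\sigma\bxi)=e^{-\sigma^2/2}\sin(\sqrt q\,z_1),
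\]
which has variance $v:=\tfrac12e^{-\sigma^2}(1-e^{-2q})>0$. The term $\av{g(\Theta^\top\bx)}$ does not depend on $\bz$, so $\Eb_{\bz}[\Delta_g(\sqrt q\,\bz)^2]\geq v$ for every $\Theta$. By Jensen's inequality,
\[
\Eb_\Theta\Eb_{\bz}\left[\Delta_g(\sqrt q\,\bz)^{2p}\right]\geq v^p
\]
for every $N$ and every law of $\bx$.

Now let the coordinates of $\bx$ be iid with values $\pm\sqrt\rho$ and mean $\sqrt q$. Then \eqref{eq:hyp} holds with $c_1=0$ and $c_2=(\rho^2-q^2)/N$. For fixed $k$, the right-hand side of \eqref{eq:WT2} is $O(N^{-1/2})$. Hence \eqref{eq:WT2} is false for large $N$ if $\bz_\Theta$ is replaced by an independent $\bz$.
\end{example}

\begin{example}[Many cavity fields in the SK model]
Let $\av{\cdot}$ be the SK Gibbs measure on $\{\pm1\}^N$, with inverse temperature $\beta<1/2$ and external field $h$. Let $q$ solve $q=\Eb\tanh^2(\beta\sqrt q\,z+h)$, where $z\sim\cN(0,1)$. Here $R_{1,1}=1$, and $\Eb_{\mathrm d}\av{(R_{1,2}-q)^2}\leq K(\beta,h)/N$ by \cite[Equation (1.89)]{Tal10}. For $\Theta$ independent of the disorder, the coordinates of $\Theta^\top\bx$ are $k$ cavity fields. The remark above, with $\rho=1$, gives
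\[
\sup_{g\in\cG}\Eb_{\mathrm d}\Eb_\Theta\left[\Delta_g(\Theta^\top\av{\bx})^{2p}\right]\leq K(p,\beta,h)\,LM^{2p-1}\sqrt{k/N}.
\]
For fixed $L$ and $M$ this tends to zero whenever $k=o(N)$, whereas the bound \eqref{eq:WT1} requires $k=o(\sqrt N)$. As everywhere in this paper, the supremum is outside the expectation.
\end{example}

\end{document}
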